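# Model-free static funnel feedback for invertible input matrices: two inputs are the exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free barrier and funnel controllers confine a tracking error by means of a fixed function of the normalized error. Their guarantees assume a sign-definite input matrix. We ask whether invertibility suffices, for square systems of relative degree one with bounded-input bounded-state stable internal dynamics.

Consider bounded, uniformly invertible, Lipschitz input matrices that depend on time and on the unmeasured internal state. We prove that one static feedback achieves a positive safety margin and a bounded input for all these systems if and only if the number of inputs is not two. With three or more inputs, the same feedback also handles output-dependent matrices in sufficiently narrow funnels. With two inputs, every continuous static feedback is defeated by some arbitrarily slow rotation and a bounded drift, whereas one feedback handles all matrices of bounded rotation angle. The main tool shows that a static field can emulate an input scheduled on a matrix that it does not measure.

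## I. Introduction

A model-free safety guarantee replaces knowledge of the dynamics by structural assumptions. In the control barrier function (CBF) design of Lanza, Köhler, Dennstädt, Berger and Worthmann [1], the decisive assumption is positive definiteness of the input matrix. It tells the controller which way to push. In the vessel example of [1], it restricts the heading to $(-\pi/2,\pi/2)$. Relative degree one, on the other hand, only requires an invertible matrix. We study how much of this gap can be closed by a feedback that, as in [1], has no internal state and needs no probing signal.

*Related work.* Funnel control was introduced in [3]. The controller of [4] tolerates an unknown sign, but for linear systems its high-gain hypothesis is equivalent to sign-definiteness. Definiteness is also assumed in the higher-order extension [2] of [1] and, after a known input transformation, in [5].

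*Unknown control directions* are classically treated with additional resources. Nussbaum gains [6] and unmixing sets [7] use a controller state to search for a gain that suits a constant matrix. Scheinker and Krstić [8] handle time-varying directions by a dither in time and obtain semiglobal practical stability.

*Topological obstructions* to stabilization and safety are given in [9], [10]. They concern a single known plant. The plants in our lower bound are fully actuated, and each is easy to control once it is known.

*Contribution.* Let $m$ be the number of inputs. Within the system class of Section II, we prove the following.

- For $m\ge3$, one smooth static feedback achieves the closed-loop guarantees of [1, Cor. 1] for every invertible input matrix that does not depend on the output. It also covers output-dependent matrices if they are definite or the funnel is narrow enough (Theorem 1).
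- For $m=2$, no continuous static feedback does so, even for arbitrarily slow rotation matrices (Theorem 2).
- For $m=2$, unbounded rotation is the only obstacle (Proposition 3). In particular, for the time-invariant two-input systems of [1], definiteness can be replaced by invertibility.

The result for $m\ge3$ is an existence theorem, and we give no bound on the complexity of the feedback.

**Nomenclature.** $\mathbb B$ is the open unit ball of $\mathbb R^m$, $e_1,\dots,e_m$ is the standard basis, and $\mathrm{GL}_m$ is the set of invertible $m\times m$ matrices. We write $\operatorname{conv}$ for the convex hull and $|I|$ for the length of an interval.

## II. System class and control objective

**System class.** We consider

$$\dot y=f(t,y,\eta)+g(t,y,\eta)u,\qquad \dot\eta=q(y,\eta),\tag{1}$$

with $y,u\in\mathbb R^m$ and an unmeasured state $\eta$ of any finite dimension, possibly zero.

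**Assumption 1.**

a) $f$ is measurable in $t$ and continuous in $(y,\eta)$, and $q$ is $C^1$.

b) For each compact set $C$ of states, $f$, $g$ and $g^{-1}$ are bounded and $g$ is Lipschitz on $\mathbb R_{\ge0}\times C$.

c) For each $c_0>0$ there is $\bar q$ such that $\|\eta(0)\|+\|y\|_\infty\le c_0$ implies $\|\eta\|_\infty\le\bar q$ in the second equation of (1).

This class contains the normal forms considered in [1].

**Control objective.** As in [1], let $y_r\in C^1\cap W^{1,\infty}$ be a reference, and let $\psi\in C^1$ be bounded with $\inf\psi>0$ and $|\dot\psi|\le c_\psi\psi$. The normalized error is $z=(y-y_r)/\psi$. A *static feedback* is a continuous map $\mu:\mathbb B\to\mathbb R^m$, applied as

$$u(t)=u_0(t)+k(t)\mu(z(t)).\tag{2}$$

Here $u_0$ is any bounded measurable nominal input, and $k$ is any measurable gain with $0<\underline k\le k\le\bar k$. The inputs of [1] are of this form with $u_0=0$ and $\mu(z)=-z/(1-\|z\|^2)$.

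Given an initial state with $z(0)\in\mathbb B$, the objective is that every maximal Carathéodory solution satisfies

$$\sup_t\|z(t)\|<1.\tag{3}$$

Then the solution is global and $u$ is bounded. Moreover, the CBF $\frac12(\psi^2-\|y-y_r\|^2)$ stays above $\frac12(1-\varepsilon^2)\psi^2$ for some $\varepsilon<1$. These are the conclusions of [1, Cor. 1].

While $z\in\mathbb B$, the state is bounded by Assumption 1. Hence

$$\psi\dot z=k\,g\,\mu(z)+d,\qquad d:=f+gu_0-\dot y_r-\dot\psi z,\tag{4}$$

where $d$ has a bound that does not depend on $\mu$.

## III. Main results

We first show that a static field can imitate a gain-scheduled input. We then use this to build shells that the error cannot cross. Finally, we treat two inputs.

### A. Emulating scheduled inputs

Fix a compact set $K\subset\mathrm{GL}_m$ and a compact convex set $D\subset\mathbb R^m\setminus\{0\}$ with nonempty interior.

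**Definition 1.** A *design* is a uniformly bounded sequence $(\mu_n)$ in $C^\infty(\mathbb R^m;\mathbb R^m)$. A *motion* of the design is a pair $(g,z)$ that is a locally uniform limit, along a subsequence, of pairs $(g_n,z_n)$ with $g_n\in K$ and $\dot z_n=g_n\mu_n(z_n)$ on $\mathbb R_{\ge0}$. Its *effective input* is $g^{-1}\dot z$.

A *law* is a closed set $F\subset K\times D$ with convex sections $F(g)$. It is *realizable* if there is a $D$-valued design all of whose motions satisfy $g^{-1}\dot z\in F(g)$ almost everywhere.

Constant inputs are realizable. A function lies in a closed convex set almost everywhere if and only if its means over all intervals do. Means of effective inputs pass to locally uniform limits. In particular, a motion of a $D$-valued design has its effective input in $D$, so $\dot z\ne0$ almost everywhere.

**Lemma 1.** For any sequence of $D$-valued designs, indexed by $l$, there is a $D$-valued design each of whose motions is a limit of motions of the given designs along a sequence $l\to\infty$.

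*Proof.* Fix $l$. By the Arzelà–Ascoli theorem, some member of the $l$-th design has the following property: each of its solution pairs $(g,z)$ with $\|z(0)\|\le l$ is $1/l$-close on $[0,l]$ to a motion of that design. These members form the required design. ∎

If different designs are used on the two sides of a smooth interface, a motion may travel along the interface and obey neither. We avoid this by using interfaces that meet each Lipschitz curve in zero length. Surfaces without rectifiable curves are known from geometric function theory [11]. We give a direct construction.

**Lemma 2.** Let $W_1,\dots,W_N$ be an open cover of $\mathbb R^m$ with a positive Lebesgue number, and let $(\mu_n^i)_n$, $i=1,\dots,N$, be designs. There is a design with
$$\mu_n(z)\in\operatorname{conv}\{\mu_n^i(z)\mid z\in W_i\}$$
and the following property. For each motion $(g,z)$ and almost every $t$ with $\dot z(t)\neq0$, there is $i$ such that $z(t)\in W_i$ and, near $t$, $(g,z)$ is a piece of a motion of the $i$-th design.

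*Proof.* Let $S$ be the union of the spheres of radius $\sqrt m$ centered at the points of $\mathbb Z^m$. The components of its complement have diameter at most $2\sqrt m$. The set $S$ is closed and periodic and contains no segment. By compactness, there is $c>0$ such that every unit segment contains a point at distance at least $3c$ from $S$.

For $r>0$, let $H_r=\{z\mid\operatorname{dist}(z,rS)>cr\}$. An *$r$-piece* is the intersection of $H_r$ with a component of $\mathbb R^m\setminus rS$. The $r$-pieces are open, have diameter at most $2\sqrt m\,r$, and are at least $2cr$ apart.

We build open sets $E_1,\dots,E_N$ in stages. Suppose that they are at least $d$ apart and that $W_i$ contains the $d$-neighborhood of $E_i$. Initially they are empty and $d$ is a Lebesgue number. Choose $r$ with $2\sqrt m\,r\le d/4$. An $r$-piece at distance less than $d/4$ from some $E_i$ is added to that $E_i$, which is unique. Every other $r$-piece is added to some $E_i$ for which $W_i$ contains the $d/4$-neighborhood of the piece. The hypothesis now holds with $\min\{d/4,2cr\}$ in place of $d$. Iterating, we obtain disjoint open sets $E_i\subset W_i$ whose union $E$ contains $H_{r_j}$ for a sequence $r_j\to0$.

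Let $z$ be Lipschitz and let $a=\|\dot z(t)\|>0$. There is $s_j\in[0,r_j/a]$ such that $z(t)+s_j\dot z(t)$ has distance at least $3cr_j$ from $r_jS$. For large $j$, differentiability gives $z(t+s)\in E$ whenever $|s-s_j|\le cr_j/a$. So $t$ is not a density point of $\{t\mid z(t)\notin E\}$. Hence $z(t)\in E$ for almost every $t$ with $\dot z(t)\ne0$.

Exhaust each $E_i$ by compact sets $C_n^i$. Take a smooth partition of unity $(\chi_n^i)_i$ subordinate to the cover $W_i\setminus\bigcup_{j\ne i}C_n^j$, and put $\mu_n=\sum_i\chi_n^i\mu_n^i$. On each compact subset of $E_i$ we have $\mu_n=\mu_n^i$ for large $n$, which proves the claim. ∎

We refer to this operation as *gluing*. The next lemma glues thin layers of one design into another and exploits Filippov-type sliding along them. For laws $X,Y$ and $\xi\in\mathbb R^m\setminus\{0\}$, put
$$H(g)=\{u\in\operatorname{conv}(X(g)\cup Y(g))\mid\langle\xi,gu\rangle=0\}.$$
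Let $T_\xi(X,Y)(g)$ be the set of all $u$ such that

- (T1) $u\in\operatorname{conv}(X(g)\cup H(g))$;
- (T2) if $\langle\xi,gu'\rangle>0$ for all $u'\in Y(g)$, then $\langle\xi,gu\rangle\ge0$.

This defines a law, since the hypothesis of (T2) is open in $g$.

**Lemma 3.** If $X$ and $Y$ are realizable, so is $T_\xi(X,Y)$.

*Proof.* Let $\rho_l(s)=\operatorname{dist}(s,\mathbb Z/l)$. Glue a design for $Y$ on $\{\rho_l(\langle\xi,z\rangle)<l^{-2}\}$ and a design for $X$ on $\{\rho_l(\langle\xi,z\rangle)>l^{-2}/2\}$. By Lemma 1, it suffices to consider a limit $(g,z)$ of motions $(g_l,z_l)$ of these designs. Write $s_l=\langle\xi,z_l\rangle$.

Fix a compact interval $I$ and let $I_l=\{t\in I\mid\rho_l(s_l(t))<l^{-2}\}$. The substitution rule gives $\int_{I_l}\dot s_l\,dt=O(1/l)$. Splitting $I$ into $I\setminus I_l$ and $I_l$, we can therefore write the mean effective input as $(1-\lambda_l)x_l+\lambda_lw_l$, where $\lambda_l\in[0,1]$ and
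$$x_l\in X(g_l),\qquad w_l\in\operatorname{conv}(X(g_l)\cup Y(g_l)),\qquad\lambda_l\langle\xi,g_lw_l\rangle\to0.$$
Passing to a convergent subsequence yields (T1).

If the hypothesis of (T2) holds at $g$, it holds at $g_l$ for large $l$. Then $s_l$ is increasing whenever it is near $\mathbb Z/l$, so it never drops by more than $1/l$. Thus $\langle\xi,z\rangle$ is nondecreasing, which is (T2). ∎

Next, let $U\subset D$ be a finite set of pairwise linearly independent vectors. Let $\Omega$ be a finite set of alternating forms of the type
$$\omega(x,x')=\det(Lx,Lx'),\qquad L\in\mathbb R^{2\times m}\text{ of rank two}.\tag{5}$$
Let $O$ be the set of $g\in K$ such that $\omega(gu,gu')\ne0$ for all $\omega\in\Omega$ and all distinct $u,u'\in U$. The signs of these numbers divide $O$ into finitely many relatively open *chambers*.

A *table* is a map $A:O\to U$ that is constant on each chamber. We identify it with the law that equals $\{A(g)\}$ on $O$ and $D$ elsewhere. For tables $A,B$ and $\omega\in\pm\Omega$, define
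$$(A\vee_\omega B)(g)=\begin{cases}B(g),&\omega(gA(g),gB(g))>0,\\ A(g),&\text{otherwise.}\end{cases}$$

**Lemma 4.** If the tables $A$ and $B$ are realizable, so is $A\vee_\omega B$.

*Proof.* Write $\omega$ as in (5), and define $\xi_t$ by $\langle\xi_t,x\rangle=\|Lx\|\sin(\arg Lx-t)$. For $h=2\pi/l$, put $X_0=A$ and
$$Y_j=T_{\xi_{(j+1)h}}(X_{j-1},B),\qquad X_j=T_{\xi_{jh}}(X_{j-1},Y_j),\qquad j=1,\dots,l.$$
These laws are realizable by Lemma 3.

Fix $g\in O$. By (T1), all their sections at $g$ lie in the segment $[A(g),B(g)]$, so we may assume $A(g)\ne B(g)$. Parametrize this segment by the angle $\arg Lgu$. Its endpoints $A(g),B(g)$ have angles $\alpha,\beta$ with $0<|\alpha-\beta|<\pi$. Take $l$ so large that $2h<|\alpha-\beta|<\pi-h$.

Suppose $\beta<\alpha$. We claim that $X_j(g)=\{\alpha\}$ for all $j$. Assume this for $j-1$. By (T1), either $Y_j(g)=\{\alpha\}$, or $Y_j(g)\subset[t,\alpha]$ for some $t\in[\beta,\alpha]$ congruent to $(j+1)h$ modulo $\pi$. In the second case, $[t,\alpha]$ contains no angle congruent to $jh$ modulo $\pi$. In both cases, (T1) gives $X_j(g)=\{\alpha\}$.

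Suppose $\alpha<\beta$. Choose $j$ such that $jh$ is congruent modulo $2\pi$ to some $t\in[\beta-2h,\beta-h)$. Two applications of (T2) give $Y_j(g)\subset[t+h,\beta]$ and $X_j(g)\subset[t,\beta]$. By (T1), all later sections stay in $[t,\beta]$.

Hence $X_l(g)\to\{(A\vee_\omega B)(g)\}$ as $l\to\infty$, locally uniformly on $O$. Lemma 1 completes the proof. ∎

**Lemma 5.** Suppose that $|U|\ge3$ and that the following holds.

(R) For all $g\in K$ and all distinct $u,u',w\in U$, some $\omega\in\Omega$ satisfies $\omega(gu,gw)\,\omega(gu',gw)<0$.

Then every table is realizable.

*Proof.* Take $g_1,g_2$ in different chambers. Let $P\subset U^2$ be the set of pairs $(A(g_1),A(g_2))$ with $A$ a realizable table. It contains the diagonal. It also contains an off-diagonal pair, given by a suitable $u\vee_\omega u'$.

Suppose $(u,v),(u',v)\in P$ with $u\ne u'$, and let $w\notin\{u,u',v\}$. Choose $\omega$ by (R) at $g_1$, and change its sign if necessary so that $\omega(g_2v,g_2w)<0$. After possibly exchanging $u$ and $u'$, we have $\omega(g_1u,g_1w)>0$. If $A$ has the values $(u,v)$, then $A\vee_\omega w$ has the values $(w,v)$.

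So a column $U\times\{v\}$ that contains two elements of $P$ lies in $P$. By symmetry, the same holds for rows. The off-diagonal pair gives one full column $U\times\{v\}$. Together with the diagonal, this gives every row $\{w\}\times U$ with $w\ne v$, and then every column. Thus $P=U^2$.

We finish with the interpolation argument of Baker and Pixley [12]. Fix $\omega\in\Omega$ and write $\vee=\vee_\omega$, $\wedge=\vee_{-\omega}$. At a given $g\in O$, these operations act on any two-element set as maximum and minimum. Hence
$$(A\wedge B)\vee\big((B\wedge C)\vee(A\wedge C)\big)$$
returns the majority value wherever two of $A,B,C$ agree. Suppose that values are prescribed on $n\ge3$ chambers. By induction, there are three realizable tables, each matching them except possibly on one chamber, with three different exceptional chambers. Their majority matches all $n$ values. ∎

**Proposition 1.** Let $m\ge3$. Let $u^*:K\to D$ be continuous, with $u^*(g)=u^*(g')$ whenever $g'\in\mathbb Rg$. Then the law $g\mapsto\{u^*(g)\}$ is realizable.

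*Proof.* Fix $\epsilon>0$. Choose a finite $\epsilon$-net $U\subset D$ with more than $m$ elements, any $m$ of which are linearly independent. We first find $\Omega$ that satisfies (R) and the following condition.

(S) If $\|u^*(g)-u^*(g')\|\ge\epsilon$, then $\omega(gu,gu')\,\omega(g'u,g'u')<0$ for some $\omega\in\Omega$ and $u,u'\in U$.

A single instance of (R) can be met because $gu,gu',gw$ are independent, so that $L$ can be prescribed freely on them.

Consider an instance of (S). The planes $g\operatorname{span}\{u,u'\}$ and $g'\operatorname{span}\{u,u'\}$ differ for some pair $u,u'$. Otherwise every $u\in U$ would be an eigenvector of $g^{-1}g'$, and general position would give $g'\in\mathbb Rg$. Choose bases of the two planes, sharing a vector if the planes meet in a line. The three or four vectors so obtained are independent. Hence the signs of (5) on the two planes can be prescribed separately.

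By compactness, a finite set $\Omega$ satisfies (R) and (S), and so does every sufficiently small perturbation of it.

Let $M\ge3$. Choose such perturbations $\Omega_i$, indexed by $i\in(\mathbb Z/M\mathbb Z)^m$, so that any $\binom m2$ or fewer of all the forms used are linearly independent. This can be done one form at a time. Indeed, the polynomial map $L\mapsto\omega$ has a spanning image, so the preimage of a proper subspace is nowhere dense.

Let $O_i$ be the set $O$ for $\Omega_i$. A nonzero functional $\omega\mapsto\omega(gu,gu')$ annihilates fewer than $\binom m2$ of the forms. So each $g\in K$ lies outside $O_i$ for at most $m^2|U|^2$ indices $i$, regardless of $M$. By (S) and Lemma 5, there are realizable tables $A_i$ with $\|A_i-u^*\|\le2\epsilon$ on $O_i$.

Glue their designs, taking for $W_i$ the union of the cubes $(p+(-1,1)^m)/l$ with $p\in\mathbb Z^m$, $p\equiv i\pmod M$. Choose $v$ with $\langle v,u\rangle\ge1$ on $D$. Along a motion, $\langle v,g^{-1}z\rangle$ increases at rate at least one, so the total time spent in one cube is $O(1/l)$. The speed is bounded, and distinct cubes of $W_i$ are at least $(M-2)/l$ apart. Hence the time spent in $W_i$ during an interval $I$ is at most $C(1/l+|I|/M)$, where $C$ depends only on $K$ and $D$.

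Outside the sets $W_i$ with $g\notin O_i$, the effective input is within $2\epsilon$ of $u^*(g)$. Its mean over $I$ is therefore within
$$2\epsilon+Cm^2|U|^2\operatorname{diam}(D)\Big(\frac1{l|I|}+\frac1M\Big)$$
of $u^*(g)$. Choose $M$ large and apply Lemma 1 as $l\to\infty$. This gives a design whose effective inputs are within $3\epsilon$ of $u^*(g)$. Apply Lemma 1 again as $\epsilon\to0$. ∎

### B. Three or more inputs

Proposition 1 only supplies inputs from a half-space $\{\langle v,u\rangle>0\}$. Such inputs cannot push inward at the point of a sphere whose outer normal is a positive multiple of $g^{-\top}v$. We attach a handle at that point, which carries escaping trajectories back inside.

**Proposition 2.** Let $m\ge3$, let $K\subset\mathrm{GL}_m$ be compact, and let $0<r_-<r_+<1$. There are $\delta>0$ and a smooth map $\mu:\mathbb R^m\to\mathbb R^m$ with $\|\mu\|\le1$ that have the following property. If $\Gamma:[0,T]\to K$ is $\delta$-Lipschitz, then no absolutely continuous path with
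$$\|\dot z-\Gamma(t)\mu(z)\|\le\delta\tag{6}$$
leads from $\|z(0)\|=r_-$ to $\|z(T)\|=r_+$.

*Proof.* We may assume $K=-K$. Write $g^{-\top}=QR$ with $Q=Q(g)$ orthogonal and $R=R(g)$ upper triangular with positive diagonal. Both factors are continuous in $g$, with $Q(-g)=-Q(g)$ and $R(-g)=R(g)$. In the coordinates $x=Q^\top z$, the input $u=R^\top w$ produces the velocity $Q^\top gu=w$.

*Step 1: the core of the handle.* Fix $r\in(r_-,r_+)$, and put $p=re_1$ and $\phi(s)=s(4-3s)$. For small $\kappa>0$ and $s\in[-1,2]$, let
$$\gamma(s)=\Big(\sqrt{r^2+\kappa^2(s-2s^2-\phi(s)^2)},\ \kappa s,\ \kappa\phi(s),\ 0,\dots,0\Big).$$
This is an embedded arc in $\{x_1>0,\ \|x\|<r_+\}$. It satisfies
$$\gamma(0)=p,\qquad\|\gamma(s)\|^2=r^2+\kappa^2s(1-s),\tag{7}$$
and $2\gamma_1\gamma_1'=\kappa^2$ at $s=0$ and $s=1$. Since $\gamma_1'=O(\kappa^2)$ and $\gamma_2'=\kappa$, we can fix $\kappa$ so that $R_{12}\gamma_1'+R_{22}\gamma_2'>0$ for all $s$ and all $g\in K$. Define
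$$v(z)=e_1+\lambda\max\{\|z\|^2-r^2,0\}\,e_2.$$
For large $\lambda$, all $g\in K$ and all $s\in[0,1]$, we have
$$\langle Rv(\gamma),\gamma'\rangle=R_{11}\gamma_1'+\lambda\kappa^2s(1-s)(R_{12}\gamma_1'+R_{22}\gamma_2')>0.\tag{8}$$
Indeed, the first term is positive near the endpoints, and the second dominates elsewhere. Fix such a $\lambda$.

*Step 2: a ball with a handle.* For $\rho>0$ and $\epsilon\ge0$, put
$$V_1(x)=\|x\|^2-r^2-\epsilon x_1,\qquad V_2(x)=\operatorname{dist}(x,\gamma)^2-\rho^2,\qquad V=\min\{V_1,V_2\}.$$
For small $\rho$ and $\epsilon$, we have $V<0$ on $\{\|x\|\le r_-\}$ and $V>0$ on $\{\|x\|\ge r_+\}$. Also, $V_2>0$ on $\{x_1\le0\}$. Call $\ell\in\{1,2\}$ *active* at $x$ if $V_\ell(x)=V(x)=0$.

We claim that, for suitable $\rho,\epsilon>0$, each $g\in K$ and each $x$ with $V(x)=0$ admit $w$ such that
$$\langle Rv(x),w\rangle>0,\qquad\langle\nabla V_\ell(x),w\rangle<0\ \text{ for all active }\ell.\tag{9}$$

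First let $\epsilon=0$ and let $\rho$ be small. If $2$ is active, then $\|x\|\ge r$. By (7), the nearest point $\gamma(s)$ of the arc has $s$ within $O(\rho)$ of $[0,1]$. By the tubular neighborhood theorem, $V_2$ is smooth near $x$, with $\nabla V_2(x)=2(x-\gamma(s))\perp\gamma'(s)$. If both indices are active, (7) gives $s=O(\rho)$ or $s=1+O(\rho)$. There are two cases.

(i) *Only $1$ is active, or both are active and $s=O(\rho)$.* Then $\|x\|=r$, $x\ne p$ and $v(x)=e_1$. Take $w=p-x$. We obtain $\langle Re_1,w\rangle=R_{11}(r-x_1)>0$ and $\langle x,w\rangle=r(x_1-r)<0$. If $2$ is active, then also
$$\langle x-\gamma(s),w\rangle=-\rho^2+\langle x-\gamma(s),\gamma(0)-\gamma(s)\rangle=-\rho^2+O(\rho^3)<0.$$

(ii) *Only $2$ is active, or both are active and $s=1+O(\rho)$.* Take $w=\gamma'(s)-(x-\gamma(s))$. Then $\langle\nabla V_2,w\rangle=-2\rho^2$. The first inequality of (9) follows from (8) by uniform continuity. If $1$ is active, (7) gives $\langle\nabla V_1,w\rangle=-\kappa^2+O(\rho)<0$.

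Fix $\rho$. The claim persists for small $\epsilon>0$. Otherwise, counterexamples with $\epsilon\to0$ would have a limit point, and a vector $w$ for that point would also work for nearby members of the sequence. Fix such an $\epsilon$.

*Step 3: a scheduled input.* Call $u$ *admissible* at $(g,z)$ if $\langle v(z),u\rangle>0$ and, for both $x=Q^\top z$ and $x=-Q^\top z$,
$$\langle\nabla V_\ell(x),Q^\top gu\rangle<0\quad\text{for all }\ell\text{ active at }x.$$
This condition is open in $(g,z,u)$ and convex in $u$. It is unchanged when $g$ is multiplied by a nonzero scalar.

Admissible inputs exist for all $g\in K$ and all $z$. If $V$ vanishes at neither of the two points, take $u=e_1$. If it vanishes at exactly one, take $u=R^\top w$ with $w$ from (9), noting that $v$ depends only on the norm of its argument. Finally, suppose $V(x)=V(-x)=0$, with $x_1\ge0$. Then $V_1(-x)=0$, so $0\le V_1(x)=-2\epsilon x_1$. Hence $x_1=0$, $\|x\|=r$, and only $1$ is active at $\pm x$. Since $\langle\nabla V_1(\pm x),e_1\rangle=-\epsilon$, the input $R^\top e_1$ is admissible.

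For fixed $z$, a partition of unity on the image of $K$ in projective space gives a continuous admissible input $u^*(g)$ that is invariant under scalar multiples. It stays admissible, for all $g\in K$, on a closed ball around $z$. Cover $\overline{\mathbb B}$ by the interiors $W_i$ of finitely many such balls, with corresponding inputs $u_i^*$. Choose compact convex neighborhoods $D_i$ of $u_i^*(K)$ and $c\in(0,1)$ such that $\langle v(z),u\rangle\ge c$ on $\overline W_i\times D_i$.

Realize each $u_i^*$ in $D_i$ by Proposition 1. Glue these designs, using the constant input $e_1$ on $W_0=\{\|z\|>1\}$. The resulting design satisfies $\langle v,\mu_n\rangle\ge c$ everywhere. By weak convergence of the derivatives, its motions satisfy $\langle v(z),g^{-1}\dot z\rangle\ge c$, so $\dot z\ne0$ almost everywhere. By Lemma 2, the effective input is almost everywhere one of the inputs assigned to the sets $W_i$ that contain $z(t)$. Compactness now gives $\sigma>0$ such that every motion satisfies
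$$\tfrac{d}{dt}V(Q^\top z)\le-\sigma\quad\text{almost everywhere on }\{t\mid |V(Q^\top z)|\le\sigma\}.$$

*Step 4: robustness.* A motion that starts with $V(Q^\top z)=0$ therefore stays in $\{V\le0\}$ and has $V\le-\sigma$ at time one. Such initial pairs $(g,z(0))$ form a compact set. By the Arzelà–Ascoli theorem, there is a member $\mu=\mu_n$ such that every solution of $\dot z=g\mu(z)$ with such an initial pair satisfies
$$\max_{[0,1]}\|z\|<r_+,\qquad V(Q^\top z(1))<0.\tag{10}$$
By compactness, these inequalities hold with uniform margins.

Suppose that a path satisfying (6) leads from radius $r_-$ to radius $r_+$. Let $t_0$ be the last zero of $V(Q(\Gamma(t))^\top z(t))$. By Gronwall's inequality, for one time unit the path stays $O(\delta)$-close to the solution with matrix $\Gamma(t_0)$ that starts at $z(t_0)$. For small $\delta$, (10) gives $T>t_0+1$ and a negative value of $V$ at time $t_0+1$. This contradicts the choice of $t_0$.

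Rescaling time and decreasing $\delta$ achieves $\|\mu\|\le1$. ∎

**Theorem 1.** For each $m\ge3$ there is a smooth static feedback $\mu$ with the following property. Take any system satisfying Assumption 1, any $y_r,\psi,u_0,k$ as in Section II, and any initial state with $z(0)\in\mathbb B$. Then (2) achieves (3) in each of the following cases.

a) $g$ does not depend on $y$.

b) $\|\psi\|_\infty\le\psi^*$, where $\psi^*>0$ depends only on the system, $y_r$, $c_\psi$, $\|u_0\|_\infty$, $\underline k$, $\eta(0)$ and $\|z(0)\|$.

c) $g$ or $-g$ is positive definite, uniformly on $\mathbb R_{\ge0}\times C$ for each compact $C$.

*Proof.* Choose radii $\frac12<r_1^-<r_1^+<r_1<r_2^-<\cdots$ that tend to one. Let $\mu_j,\delta_j$ be given by Proposition 2 for the radii $r_j^\pm$ and the set $K_j=\{g\mid\|g\|,\|g^{-1}\|\le j\}$. Choose a smooth $\mu$ with
$$\mu=\frac j{\delta_j}\mu_j\ \text{ on }\{r_j^-\le\|z\|\le r_j^+\},\qquad\mu(z)=(-1)^jjz\ \text{ on }\{\|z\|=r_j\}.$$

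Along a maximal solution, put $\Gamma(t)=g(t,y_r(t),\eta(t))$. Assumption 1 gives a constant $C$ such that $\|d\|,\|\Gamma\|,\|\Gamma^{-1}\|\le C$, the map $\Gamma$ is $C$-Lipschitz, and $\|g-\Gamma\|\le C\|\psi\|_\infty$. In case b), we take $\psi^*\le1$, so that $C$ depends only on the listed data.

Introduce the time $\tau$ by $d\tau=jk\,dt/(\delta_j\psi)$. In the $j$-th shell, (4) yields
$$\Big\|\frac{dz}{d\tau}-\Gamma\mu_j(z)\Big\|\le\|g-\Gamma\|+\frac{C\delta_j}{j\underline k},\qquad\Big\|\frac{d\Gamma}{d\tau}\Big\|\le\frac{C\|\psi\|_\infty\delta_j}{j\underline k}.$$
Choose $j\ge C$ with $r_j^->\|z(0)\|$ and $j\underline k\ge2C\max\{1,\|\psi\|_\infty\}$. In case a), we have $g=\Gamma$. In case b), put $\psi^*=\min\{1,\delta_j/(2C)\}$. In both cases, Proposition 2 shows that $\|z\|$ never reaches $r_j^+$.

In case c), take $j$ large and of the appropriate parity. By (4), $\|z\|$ is strictly decreasing whenever it is near $r_j$, so it cannot pass $r_j$. ∎

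### C. Two inputs

We identify $\mathbb R^2$ with $\mathbb C$, so that $e^{i\theta}$ denotes a rotation matrix.

**Theorem 2.** Let $m=2$. Let any static feedback $\mu$, any $y_r,\psi,u_0,k$ as in Section II, any $z(0)\in\mathbb B$ and any $\epsilon>0$ be given. There are an $\epsilon$-Lipschitz function $\theta$ and a bounded measurable function $f$ such that
$$\dot y=f(t)+e^{i\theta(t)}u$$
under (2) has a solution with $\sup_t\|z(t)\|=1$. If $y_r$ and $\psi$ are constant and $u_0=0$, we may also require $\|f\|_\infty\le\epsilon$.

*Proof.* For $\delta>0$, consider the control system
$$p'=F(p)+w,\qquad F(\theta,z)=(0,e^{i\theta}\mu(z)),\qquad\|w\|\le\delta,\tag{11}$$
on $X=(\mathbb R/2\pi\mathbb Z)\times\mathbb B$. We claim that no point has a relatively compact reachable set. Suppose that $\mathcal R$ is such a set.

*Step 1: a transversal surface.* This step is a version of Conley's construction of trapping regions [13]. By uniform continuity of $F$ near $\overline{\mathcal R}$, there is $s_0>0$ such that
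$$p\in\mathcal R,\quad\|p-\tilde p\|<s_0,\quad\|w\|\le\delta/2,\quad0\le s\le s_0\quad\Longrightarrow\quad p+s(F(\tilde p)+w)\in\mathcal R.$$
So $\mathcal R$ has nonempty interior, and the same implication holds for that interior.

Mollify the indicator function of the interior at a sufficiently small scale. This gives a smooth function $W\ge0$, not identically zero and compactly supported in $X$. By the implication above, $\langle\nabla W,F+w\rangle\ge0$ for all $\|w\|\le\delta/2$. Hence $\langle\nabla W,F\rangle\ge\frac\delta2\|\nabla W\|$.

By Sard's theorem, some positive level set of $W$ is a nonempty compact surface $\Sigma$ on which
$$\langle\nabla_zW,e^{i\theta}\mu(z)\rangle>0.\tag{12}$$
Take a closed disc in $\mathbb B$ whose interior contains the projection of $\Sigma$. On this disc, replace $\mu$ by a smooth approximation that has finitely many zeros and still satisfies (12).

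By (12), the map $\theta:\Sigma\to\mathbb R/2\pi\mathbb Z$ is a submersion, and hence a fiber bundle. Its fibers are finite unions of Jordan curves that move by isotopy. Follow one curve until it returns to itself, after $n\ge1$ turns. This gives curves $\gamma_\theta$, $\theta\in\mathbb R/2\pi n\mathbb Z$, that bound open discs $\Delta_\theta$.

*Step 2: winding numbers.* Choose a continuous loop $\zeta(\theta)\in\gamma_\theta$. Let $\nu(\theta)$ be the inner unit normal at $\zeta(\theta)$, and write $\operatorname{wind}$ for the winding number about the origin. By (12), the real part of $e^{i\theta}\mu(\zeta)/\nu$ never vanishes. Thus
$$n+\operatorname{wind}\mu(\zeta)=\operatorname{wind}\nu.\tag{13}$$

No zero of $\mu$ lies on any $\gamma_\theta$. So each zero is either inside all these curves or outside all of them. By the Poincaré–Hopf theorem, the indices of the inner zeros add up to one. In particular, there is an inner zero.

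The discs $\Delta_\theta$ form a bundle with contractible fibers, so any two of its sections are homotopic through sections. One section is $\zeta+s\nu$ for small $s>0$, and each inner zero $a$ is a constant section. The homotopy between them avoids $\zeta(\theta)$ and every outer zero $a'$. Therefore
$$\operatorname{wind}(\zeta-a)=\operatorname{wind}(-s\nu)=\operatorname{wind}\nu,\qquad\operatorname{wind}(\zeta-a')=\operatorname{wind}(a-a')=0.$$
The argument principle now gives
$$\operatorname{wind}\mu(\zeta)=\sum_{\mu(a)=0}\operatorname{ind}(a)\operatorname{wind}(\zeta-a)=\operatorname{wind}\nu.$$
With (13), this yields $n=0$, a contradiction. The claim follows.

*Step 3: escape.* From every point, (11) can thus reach points with $\|z\|$ arbitrarily close to one. Concatenating such segments gives a solution from $(0,z(0))$ with $\sup\|z\|=1$. Denote its control by $w=(w_\theta,w_z)$ and its time by $\tau$.

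Return to the original time by $d\tau=k\,dt/\psi$, and define along this solution
$$f=kw_z-e^{i\theta}u_0+\dot y_r+\dot\psi z.$$
Then (4) holds, $f$ is bounded, and $|\dot\theta|\le\delta\bar k/\inf\psi$. If the solution exists only for a finite time, extend $\theta$ as a constant and $f$ by zero. A small $\delta$ gives all the assertions. ∎

The angle in Theorem 2 must be allowed to be unbounded. To see this, write the polar decomposition of $g$ as $g=Pe^{i\theta}J^\iota$. Here $P$ is symmetric positive definite, $J$ is complex conjugation, and $\iota\in\{0,1\}$ is constant. Since the domain of $g$ is convex, the *rotation angle* $\theta(t,y,\eta)\in\mathbb R$ can be chosen continuously.

**Proposition 3.** For $m=2$, there is a smooth static feedback that achieves (3) for all data as in Section II and every system satisfying Assumption 1 whose rotation angle is bounded on $\mathbb R_{\ge0}\times C$ for each compact $C$. The last condition holds whenever $g$ does not depend on $t$.

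*Proof.* Use the shells from the proof of Theorem 1. Let $\Theta_j$ be the increasing affine map of $[r_j^-,r_j^+]$ onto $[-j,j]$, so that $\Theta_j'\ge2j$. On the $j$-th shell, put
$$\mu(z)=-jJ^j\big(e^{-i\Theta_j(\|z\|)}z\big),$$
and extend $\mu$ smoothly to $\mathbb B$.

Along a solution, $\theta$ is bounded. Take a large $j\equiv\iota\pmod2$, and put $h=\Theta_j(\|z\|)-\theta$. An outward crossing of the $j$-th shell would take $h$ from a negative to a positive value.

In this shell, $g\mu(z)=-jPe^{-ih}z$. Hence there are $c,C>0$, independent of $j$, such that $\frac d{dt}\|z\|\le C-cj$ whenever $|h|\le c$. Also $|\dot\theta|\le Cj$, since $g$ is Lipschitz and the polar decomposition is smooth. For large $j$, we obtain
$$\dot h\le2j(C-cj)+Cj<0\quad\text{whenever }|h|\le c.$$
So the crossing is impossible. ∎

**Corollary 1.** Consider all systems that satisfy Assumption 1 with $g=g(t,\eta)$. There is one static feedback that achieves (3) for all these systems, and for all data as in Section II, if and only if $m\ne2$.

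*Proof.* Theorems 1 and 2 cover $m\ge2$. For $m=1$, the gain has a constant sign. The argument for Theorem 1c), which is the mechanism of [4], then applies. ∎

## IV. Discussion

### A. Relation to CBF-based control

The result [1, Thm. 1] certifies the feedback pointwise by one CBF that does not depend on the plant. That property cannot extend to invertible matrices. With a constant funnel and reference, it would force $\langle z,\mu(z)\rangle\to-\infty$ as $\|z\|\to1$ for the plants $\dot y=f+u$ with constant $f$. For the plants $\dot y=f-u$, it would force the opposite limit.

Theorem 1 keeps the closed-loop guarantee and lets the certificate depend on the plant. The region $\{V(Q(g)^\top z)\le0\}$ turns with the unknown matrix, while the feedback stays fixed.

The modularity of [1] is retained. Only bounds on $u_0$ and $k$ enter the proof, so these signals may be chosen online. By shifting the shells outward, we can also take $\mu=0$ on any prescribed compact subset of $\mathbb B$. Then (2) acts as a safety filter.

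### B. Limitations

The feedback of Theorem 1 oscillates on many nested spatial scales. We assume exact measurements and unconstrained inputs, and we do not estimate its gain or its Lipschitz constants. For $m\ge3$, we do not settle the case of indefinite, output-dependent matrices in funnels of arbitrary width.

## V. Example

Consider the position dynamics of the vessel in [1], with a bounded continuous drift and an unmeasured Lipschitz heading $\phi(t)$:
$$\dot y=f(t,y)+e^{i\phi(t)}u.$$
Positive definiteness requires $|\phi|<\pi/2$. Proposition 3 admits every bounded heading, without knowledge of the bound. If the vessel may turn without limit, however slowly, Theorem 2 rules out every static feedback.

Now add a decoupled third channel $\dot y_3=u_3$, such as depth. The input matrix becomes $\operatorname{diag}(e^{i\phi(t)},1)$, and Theorem 1a) guarantees safety for every Lipschitz heading. The third channel may even be simulated in the controller, with zero reference and zero initial value. The same device applies to every two-input system in Corollary 1. For that class, one scalar controller state is therefore enough to overcome Theorem 2.

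## VI. Conclusion

For input matrices that depend on time and on the internal state, static model-free feedback can replace definiteness by invertibility exactly when the number of inputs differs from two. With two inputs, unbounded rotation is the only obstruction. The remaining questions concern output-dependent matrices in wide funnels for $m\ge3$, and the complexity that such a feedback must have.
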